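# Restricted Boltzmann Machines with Random Weights are Hard to Approximately Evaluate or Simulate

Claude

*Autonomous unpublished manuscript*

## Abstract

Long and Servedio (2010) proved that Restricted Boltzmann Machines (RBMs) are hard to approximately evaluate or simulate when an adversary chooses the weights and may make them superlinearly large. We prove that both tasks remain hard for almost every weight matrix, down to the critical scale of the model. Let the $n\times n$ weights be independent Gaussians of variance $\beta^2/n$, for any $\beta\ge1$. The adversary chooses only the biases, each of magnitude at most $\beta n^{\varepsilon}$, where $\varepsilon>0$ is any constant.

Our first result is that, unless RP = NP, no polynomial-time algorithm estimates the probability of a string to within a factor $\exp(\beta n^{1-\varepsilon})$. This holds even if the algorithm needs to work for only an inverse polynomial fraction of weight matrices. A factor $\exp(3\beta n)$ is trivial to achieve.

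Our second result is that, in the same setting, no polynomial-time algorithm samples to within total variation distance $1-1/\mathrm{poly}(n)$. Both tasks are known to be easy when $\beta<1/4$.

## 1. Introduction

A *Restricted Boltzmann Machine* has parameters $\theta=(A,a,b)$, consisting of a weight matrix and two vectors of biases. It gives a string $x\in\{-1,1\}^n$ the probability

$$\mathrm{RBM}_\theta(x)=\frac{f_\theta(x)}{Z_\theta},\qquad f_\theta(x)=\sum_{h}e^{h^Ta+h^TAx+b^Tx},\qquad Z_\theta=\sum_x f_\theta(x).$$

Here $h$ ranges over the $\pm1$ values of the hidden nodes, and $Z_\theta$ is the partition function. Long and Servedio (2010) studied two tasks for machines with $n$ hidden nodes.

1. **Evaluation.** Given $\theta$ and $x$, estimate $\mathrm{RBM}_\theta(x)$. They ruled out every factor $e^{Kn}$ with $K$ constant, assuming P ≠ NP.
2. **Simulation.** Given $\theta$, sample from a distribution close to $\mathrm{RBM}_\theta$. They ruled out total variation distance $1/12$, assuming RP ≠ NP.

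Both theorems allow parameters of size $\omega(n)$, and both encode an NP-hard problem in $A$. This leaves open whether hard weight matrices are rare.

We show that they are the rule. Let $A$ have independent $\mathcal N(0,\beta^2/n)$ entries with $\beta\ge1$, and allow biases up to $\beta n^\varepsilon$. Unless RP = NP, no efficient algorithm can handle all such biases for even an inverse polynomial fraction of matrices $A$. This holds for evaluation within a factor $\exp(\beta n^{1-\varepsilon})$ (Theorem 11) and for simulation within distance $1-1/\mathrm{poly}(n)$ (Theorem 12).

Taking $\beta=\lceil n^{2\varepsilon}\rceil$ rules out every factor $e^{Kn}$, with random weights of order $n^{-1/2+2\varepsilon}$ and biases of order $n^{3\varepsilon}$. Taking $\beta$ constant gives hardness for the bipartite Sherrington–Kirkpatrick (SK) model with worst-case external fields, at its critical temperature $\beta=1$ and at every lower temperature.

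There is little room to improve either the factor or the scale of the weights. With high probability the operator norm of $A$ is $(2+o(1))\beta$, so replacing $A$ by zero changes $Z_\theta$ by a factor of at most $e^{3\beta n}$. For fixed $\beta<1/4$, the spectrum of the interaction matrix lies in an interval shorter than 1. Both tasks can then be solved accurately in polynomial time for all biases (Eldan et al., 2022; Koehler et al., 2022).

### 1.1. Related work.

Worst-case hardness for Ising models is now well understood. Sly and Sun (2014) proved it for antiferromagnets beyond the uniqueness threshold. Galanis, Kalavasis and Kandiros (2024) proved it for every spectral width above 1, and Galanis, Štefankovič and Vigoda (2026) reached width $1+n^{-1/2+\varepsilon}$. Jain, Koehler and Mossel (2018) gave strong inapproximability for dense models. In all of these results the reduction designs the couplings.

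The negative results for Gaussian couplings are of a different kind. Gamarnik and Kızıldağ (2021) proved average-case hardness of computing the SK partition function exactly. El Alaoui, Montanari and Sellke (2022) ruled out stable sampling algorithms for $\beta>1$. Bandeira, Kunisky and Wein (2020) showed hardness of certifying the ground-state energy, under a conjecture about low-degree polynomials. On the positive side, Du et al. (2026) sample the SK model up to criticality. We know of no earlier NP-hardness result for approximate evaluation or sampling with independent Gaussian couplings.

We borrow several ideas. Pruning a random network, or tuning only its biases, is known to make it expressive (Malach et al., 2020; Williams et al., 2025), and Section 3.2 is in that spirit. The cubic form in Lemma 6 is due to Nesterov (2003) and rests on Motzkin and Straus (1965). Lemma 8 is a form of the quadratic replica coupling of Guerra and Toninelli (2002).

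### 1.2. Our approach.

Biases can switch nodes off, so the adversary can select a submatrix of $A$. When $\beta$ is polynomially large, selecting rows is enough to write a quadratic form into the energy.

For constant $\beta$ that signal is too weak, and we exploit criticality. We pass to a submatrix at its critical temperature and delete a few rows that contribute little to its top $k$ left singular vectors. The gain is of first order in the fraction deleted, while the loss is of second order. As a result, a typical visible string has a substantial projection on the top $k$ right singular vectors.

The deletion rule is rotation invariant, so all directions of that projection have almost the same free energy. A faint signal can therefore choose among them. We supply one with a few more rows, and it steers the projection to the maximum of a cubic form that encodes CLIQUE.

## 2. Background and Preliminaries

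We write $|v|$ for Euclidean length and $\|A\|$ for operator norm. Throughout, $\beta=\beta(n)$ is rational, is computable in time $\mathrm{poly}(n)$, and satisfies $1\le\beta\le\mathrm{poly}(n)$. Put $\sigma=\beta/\sqrt n$. Let $\mathcal G_{n,\beta}$ be the law of an $n\times n$ matrix of independent $\mathcal N(0,\sigma^2)$ entries, rounded to multiples of $n^{-3}$.

Fix any constants $\varepsilon,C>0$. An algorithm performs a task **for random weights** if the following holds for all large $n$. With probability at least $n^{-C}$ over $A\sim\mathcal G_{n,\beta}$, it performs the task on $(A,a,b)$ for all rational $a,b$ with $\|a\|_\infty,\|b\|_\infty\le\beta n^\varepsilon$. A randomized estimate must be correct with probability at least $2/3$ over the algorithm's coins.

We reduce from finding a maximum clique in a graph $H$ on $[\ell]$, whose clique number is denoted $\mathrm{cl}(H)$. Set

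$$k=\ell+\binom\ell2,\qquad n=k^D,$$

where $D$ is any sufficiently large integer constant. Asymptotics are as $\ell\to\infty$. An event is **likely** if it fails with probability $e^{-\Omega(k^2)}$. We will intersect up to $e^{O(k\log k)}$ such events, always with uniform constants. There are at most $2^k$ graphs $H$. We use standard concentration inequalities for Gaussian measures and products of spheres (Ledoux, 2001).

The reductions are described in exact arithmetic. With $\mathrm{poly}(n)$ bits of precision, their comparisons between random quantities agree with the exact ones except with probability $2^{-\Omega(n)}$. Rounding $A$ changes each exponent by at most $1/n$. This error and the remaining exponentially small numerical errors are absorbed by the slack in the proofs.

## 3. Approximating the partition function is hard for random weights

**Theorem 1** *If RP ≠ NP, then no randomized polynomial-time algorithm approximates $Z_\theta$ to within a factor $\exp(\beta n^{1-\varepsilon})$ for random weights.*

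The proof embeds all graphs on $[\ell]$ in a single random matrix.

**Definition 2** *Suppose that each graph $H$ on $[\ell]$ has a positive function $w_H$ on strings, and a decoder $K_H$ that maps strings to nonempty cliques of $H$. This family has* gap $\Gamma$ *if, for all $H$ and $H'$,*

$$\sum_{x:\ |K_H(x)|<\mathrm{cl}(H')}w_H(x)\ \le\ e^{-\Gamma}\sum_x w_{H'}(x).\tag{1}$$

Changing every $\ln w_H(x)$ by at most $E$ lowers the gap by at most $2E$.

**Proposition 3** *In polynomial time one can draw $A\sim\mathcal G_{n,\beta}$ together with auxiliary data that have the following properties. From the data and any $H$, one can compute in polynomial time biases $a_H,b_H$ of magnitude at most $\beta k^{100}$, a number $c_H$, and the values of a decoder $K_H$. It is likely that the family $w_H=e^{-c_H}f_{(A,a_H,b_H)}$ has gap $\beta nk^{-100}$.*

Sections 3.1–3.5 prove the proposition, and Section 3.6 deduces Theorem 1.

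### 3.1. Two tools

**Lemma 4** *Suppose $\|A\|\le3\beta$. Let $\theta'=(A_{I,J},a',b')$ be a machine on a submatrix of $A$, with $|a'|,|b'|=O(\beta\sqrt n)$. In polynomial time one can compute a number $c$ and biases $a,b$ of magnitude at most $B=\beta k^{100}$ such that, for every $x'\in\{-1,1\}^J$,*

$$\ln\sum_{x:\,x_J=x'}f_{(A,a,b)}(x)=c+\ln f_{\theta'}(x')+O(\beta nk^{-100}).$$

**Proof:** Call the hidden nodes outside $I$ and the visible nodes outside $J$ *pinned*, and give them bias $B$. For the other nodes put

$$a_i=a'_i-\sum_{j\notin J}A_{ij},\qquad b_j=b'_j-\sum_{i\notin I}A_{ij}.$$

When all pinned nodes equal $1$, the exponent is that of $\theta'$ plus a known constant $c$. Flipping $s_1$ pinned hidden nodes and $s_2$ pinned visible nodes adds at most

$$-2B(s_1+s_2)+6\beta\sqrt n(\sqrt{s_1}+\sqrt{s_2})\le-B(s_1+s_2)+18\beta^2n/B.$$

Since $(1+e^{-B})^{2n}\le2$, summing over the pinned nodes changes the logarithm by $O(\beta^2n/B)$.

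Finally, truncate the unpinned biases to $[-B,B]$. They form a vector $v$ of length $O(\beta\sqrt n)$. Truncation therefore changes each exponent by at most $\sum_i(|v_i|-B)_+\le|v|^2/B=O(\beta^2n/B)$. □

The event $\|A\|\le3\beta$ is likely. So it suffices to construct submachines, on a common set $J$, whose weights have gap $\beta nk^{-90}$ after division by known constants.

The second tool involves the Hermite polynomials $\mathrm{He}_2(t)=t^2-1$ and $\mathrm{He}_3(t)=t^3-3t$.

**Lemma 5** *Let $y\sim\mathcal N(0,I_k)$ and $t\sim\mathcal N(0,1)$ be jointly Gaussian, with $\mathbb E[ty]=v$. If $Q$ is a multilinear form of degree $j$, then $\mathbb E[Q(y)\mid t]=Q(v)\mathrm{He}_j(t)$.*

**Proof:** For every real $s$,

$$\mathbb E[Q(y)e^{st-s^2/2}]=\mathbb E\,Q(y+sv)=s^jQ(v)=\mathbb E[Q(v)\mathrm{He}_j(t)e^{st-s^2/2}].$$

The claim follows from uniqueness of Laplace transforms. □

Below, $U_1,\dots,U_n$ are uniform in $[0,1]$ and independent of everything else. They are part of the auxiliary data.

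### 3.2. The case $\beta\ge k^8$

For $s\in\{-1,1\}^k$ let $S=\{j\le\ell:s_j=s_k\}$. Expanding the indicators $(1+s_js_k)/2$ gives

$$|S|-\#\{\text{non-edges of }H\text{ inside }S\}=Q_H(s)+d_H.$$

Here $d_H$ is a constant, and $Q_H$ is a multilinear quadratic form whose coefficients have absolute sum at most $k$. The maximum of this expression is $\mathrm{cl}(H)$.

Any $m\in[-1,1]^k$ can be rounded to a sign vector, one coordinate at a time, without decreasing $Q_H$. Removing an endpoint of each non-edge in $S$ then leaves a clique of size at least $Q_H(m)+d_H$. If this clique is empty, we take any single vertex.

Keep $k$ blocks of $\lfloor nk^{-9}\rfloor$ visible nodes each, so $n'=(1-o(1))nk^{-8}$ nodes in all. Let $m(x)$ be the vector of block averages of $x$, and let $K_H(x)$ be the clique obtained from it.

Write row $i$ of $A$, restricted to these nodes, as $\sigma g_i$. Let $y_i\sim\mathcal N(0,I_k)$ be the vector of normalized block sums of $g_i$. Keep hidden node $i$, and write $o_i=1$, when

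$$U_i\le\tfrac12+k^{-2}Q_H(y_i).$$

Otherwise write $o_i=0$. The submachine has zero biases.

Fix $x$ and put $t_i=g_i\cdot x/\sqrt{n'}$, so that $\mathbb E[t_iy_i]=m(x)/\sqrt k$. The threshold above leaves $[0,1]$ only if $\|y_i\|_\infty^2>k/2$. We have $\mathbb E|t|=\mathbb E[|t|\mathrm{He}_2(t)]=\sqrt{2/\pi}$, so Lemma 5 gives

$$\mathbb E[o_i|t_i|]=\sqrt{2/\pi}\,\big(\tfrac12+k^{-3}Q_H(m(x))\big)\pm e^{-\Omega(k)}.$$

The variables $o_i|t_i|$ are independent and sub-Gaussian. By a union bound, it is likely that their sum is within $O(\sqrt{nn'})$ of its mean for all $x$ and $H$.

The log-weight of $x$ is $\sigma\sqrt{n'}\sum_io_i|t_i|+O(n)$. After subtracting a known constant, and using $\beta\ge k^8$, this equals

$$\Lambda\,\big(Q_H(m(x))+d_H\big)+O(\beta nk^{-8}),\qquad \Lambda=\sqrt{2/\pi}\,\sigma\sqrt{n'}\,nk^{-3}=\Theta(\beta nk^{-7}).$$

On the left of (1) there are at most $2^{n'}$ strings, each with $Q_H(m(x))+d_H\le\mathrm{cl}(H')-1$. On the right, some string that is constant on blocks attains $\mathrm{cl}(H')$. The gap is therefore $(1-o(1))\Lambda$, which is more than we need.

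### 3.3. The construction for $1\le\beta<k^8$

Index the coordinates of $\mathbb R^k$ by the elements and the unordered pairs of $[\ell]$. Define

$$T_H(v)=\sum_{\{i,j\}\in E(H)}v_iv_jv_{\{i,j\}},\qquad \lambda_j=\sqrt{\tfrac2{27}\big(1-\tfrac1j\big)}.$$

For $2\le j\le\ell$ we have $\lambda_j-\lambda_{j-1}\ge\lambda_j^2-\lambda_{j-1}^2\ge1/(27k)$.

**Lemma 6 (Motzkin and Straus, 1965; Nesterov, 2003)** *The maximum of $T_H$ on the unit sphere is $\lambda_{\mathrm{cl}(H)}$. From a unit vector $v$ one can find in polynomial time a clique $K$ with $T_H(v)\le\lambda_{|K|}$.*

**Proof:** Let $s=\sum_{i\le\ell}v_i^2$. If $s=0$, any vertex will do. Otherwise put $\alpha_i=v_i^2/s$. Cauchy–Schwarz gives

$$T_H(v)^2\le s^2(1-s)\sum_{E(H)}\alpha_i\alpha_j\le\tfrac4{27}\sum_{E(H)}\alpha_i\alpha_j.$$

The last sum changes affinely when mass moves between two nonadjacent vertices. So we can merge such vertices, without decreasing the sum, until $\alpha$ is supported on a clique $K$. The sum is then at most $(1-1/|K|)/2$. Equality is attained with $s=2/3$, with $\alpha$ uniform on a maximum clique, and with equal entries on that clique's edges. □

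In particular $|T_H(y)|\le|y|^3$ for all $y$. Now set

$$M=\lfloor n/\beta^2\rfloor,\quad R=\lceil Mk^{-24}\rceil,\quad N=M-R,\quad \beta_0=\sigma\sqrt N,\quad \delta=\lceil Nk^{-2}\rceil/N.$$

Then $1-O(k^{-24})\le\beta_0\le1$. Also $N\ge k^{D-16}/2$, so $N$ exceeds any prescribed power of $k$ once $D$ is large.

Let $W,V$ be independent $N\times k$ standard Gaussian matrices. Put $\hat W=W(W^TW)^{-1/2}$ and $P_W=I_N-\hat W\hat W^T$, and define $\hat V,P_V$ in the same way. The next lemma, proved in Appendix A, makes $\hat W$ and $\hat V$ the top singular vectors of a Gaussian matrix.

**Lemma 7** *There is an absolute constant $c_0>0$ with the following property. Jointly with $W,V$, one can sample in polynomial time an $N\times N$ standard Gaussian matrix $G^*$ such that, likely,*

$$\|G^*-\tilde G\|\le N^{1/2-c_0},\qquad\text{where }\ \tilde G=2\sqrt N\,\hat W\hat V^T+P_WGP_V.$$

*Here $G$ is a standard Gaussian matrix, independent of $(W,V)$, that is used only in the analysis.*

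Take $\sigma G^*$ as the top left block of $A$, and draw the other entries independently. The submachine keeps the first $N$ visible nodes and two kinds of hidden nodes.

- **Core nodes.** Among the first $N$ hidden nodes, discard the $\delta N$ whose rows in $W$ are shortest. Keep the others, with bias zero.
- **Probe nodes.** Write the next $R$ rows of $A$, restricted to the first $N$ columns, as $\sigma g_1,\dots,\sigma g_R$. Put $y_i=\hat V^Tg_i$. Keep probe $i$, and write $o_i=1$, when $U_i\le\frac12+k^{-3}T_H(y_i)$. Otherwise write $o_i=0$. Kept probes have bias $-10$.

The visible bias vector is $\sigma\sum_io_ig_i$. Define

$$u(x)=\hat V^Tx/\sqrt N,$$

which lies in the unit ball. The decoder applies Lemma 6 to $u(x)/|u(x)|$, and returns any vertex if $u(x)=0$.

Let $h$ range over sign vectors on the core nodes, extended by zeros to $\mathbb R^N$. Define

$$f(x)=\sum_he^{\sigma h^T\tilde Gx},\qquad w_H(x)=f(x)\prod_{i:\,o_i=1}\big(1+e^{2\sigma g_i\cdot x-20}\big).$$

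Note that $2\cosh(s-10)\,e^s=e^{10}(1+e^{2s-20})$. By Lemma 7, the log-weights of the submachine likely equal $\ln w_H$, up to a known constant and an error of at most $N^{1-c_0}$. Since $N\ge\beta nk^{-24}/2$, it remains to prove the following statement:

$$\text{the family }(w_H)\text{ likely has gap }\Omega(Nk^{-65}).\tag{2}$$

The following events are likely, by standard Gaussian estimates.

- All singular values of $W/\sqrt N$ and $V/\sqrt N$ are within $N^{-1/4}$ of 1.
- All rows of $W$ and $V$, and all vectors $y_i$, have length at most $k$.
- At least $N/4$ rows of $W$ have squared length at most $k-2$.
- Both $G$ and the matrix with rows $g_i$ have norm at most $3\sqrt N$.

### 3.4. The projection $u(x)$ is not small

We need a lower bound on a Gaussian free energy that remains accurate near criticality.

**Lemma 8** *Let $\nu$ be a probability measure on a finite set, and let $(X_s)$ be a centered Gaussian process on that set with covariance $\Sigma$. For $\eta>0$ put $\Delta=\ln\iint e^{(1+\eta)\Sigma(s,s')}d\nu\,d\nu$. Then*

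$$\mathbb E\ln\int e^{X_s-\Sigma(s,s)/2}\,d\nu\ \ge\ -\frac{\Delta}{2\eta}.$$

**Proof:** Let $\phi(t)=\mathbb E\ln\int e^{\sqrt tX_s-t\Sigma(s,s)/2}d\nu$. Let $\langle\cdot\rangle$ average over two independent samples from the corresponding Gibbs measure. Gaussian integration by parts gives $\phi'(t)=-\frac12\mathbb E\langle\Sigma(s,s')\rangle$.

Apply Jensen's inequality first to the Gibbs average and then to the Gaussian average. This gives

$$(1+\eta-t)\,\mathbb E\langle\Sigma(s,s')\rangle\le\mathbb E\ln\big\langle e^{(1+\eta-t)\Sigma(s,s')}\big\rangle\le\Delta-2\phi(t).$$

Hence $(1+\eta-t)(\Delta-2\phi(t))$ is nonincreasing on $[0,1]$. Compare its values at the endpoints, using $\phi(0)=0$. □

**Lemma 9** *It is likely that*

$$\sum_{x:\,|u(x)|\le k^{-12}}f(x)\le e^{-Nk^{-11}/3}\sum_xf(x).$$

**Proof:** Fix $W,V$ satisfying the likely events above. Put $\rho=1-\delta$, $z=\hat W^Th/\sqrt N$ and $u=u(x)$. Then

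$$\sigma h^T\tilde Gx=2\beta_0N\,z\cdot u+X_{h,x},$$

where $X$ is a centered Gaussian process with covariance

$$\Sigma=\sigma^2(h\cdot h'-Nz\cdot z')(x\cdot x'-Nu\cdot u').\tag{3}$$

Its variance is $\beta_0^2N(\rho-|z|^2)(1-|u|^2)$.

Let $F_0=(1+\rho)\ln2+\beta_0^2\rho/2$. Taking the expectation over $G$ and applying Markov's inequality shows that, likely,

$$\sum_{x:\,|u(x)|\le k^{-12}}f(x)\le e^{N(F_0+3k^{-12})}.\tag{4}$$

We now bound the full sum from below.

*The effect of the deletion.* Let $\Pi$ be the coordinate projection onto the core nodes. Each discarded row of $W$ has squared length at most $k-2$. The corresponding row of $\hat W$ therefore has squared length at most $(k-1)/N$. So $\hat W^T\Pi\hat W$ has trace at least $k-\delta(k-1)$, and it has a unit eigenvector $\xi$ with eigenvalue

$$\chi\ge1-\delta+\delta/k.\tag{5}$$

*A trial measure.* Put $r=k^{-4}$. Let $\mu$ be the product measure on $(h,x)$ with means

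$$\bar h=(r/\chi)\sqrt N\,\Pi\hat W\xi,\qquad \bar x=r\sqrt N\,\hat V\xi.$$

These means have entries of size $O(kr)$, and satisfy $|\bar h|^2=Nr^2/\chi$ and $|\bar x|^2=Nr^2$. Under $\mu$, both $z$ and $u$ have mean $r\xi$. A sign with mean $q$ has entropy $\ln2-q^2/2-O(q^4)$. The entropy of $\mu$ is therefore

$$S=N\Big[(1+\rho)\ln2-\frac{r^2}{2\chi}-\frac{r^2}2-O(k^2r^4)\Big].$$

Let $\mathcal E$ be the set of pairs $(h,x)$ for which $|z-r\xi|,|u-r\xi|\le N^{-1/4}$ and $-\ln\mu(h,x)\ge S-N^{3/4}$. The vectors $z$ and $u$ each have total variance at most $k/N$, and $\ln\mu$ has variance $O(N)$. Chebyshev's inequality gives $\mu(\mathcal E)\ge1/2$.

Let $\nu=\mu(\cdot\mid\mathcal E)$. Restricting the sum to $\mathcal E$ yields

$$\ln\sum_xf(x)\ge N\big[F_0+\gamma r^2-O(k^{-12})\big]+\ln\int e^{X-\mathrm{Var}(X)/2}d\nu,\tag{6}$$

where

$$\gamma=2\beta_0-\frac1{2\chi}-\frac12-\frac{\beta_0^2(1+\rho)}2.$$

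By (5), $1/\chi\le1+\delta-\delta/k+O(\delta^2)$. The terms $\pm\delta/2$ in $\gamma$ cancel, leaving

$$\gamma\ge\frac\delta{2k}-O(\delta^2),\qquad\text{and so}\qquad\gamma r^2\ge\tfrac12k^{-11}-O(k^{-12}).$$

*The Gaussian term.* Take $\eta=\delta/8$, and put $Y_1=h\cdot h'-|\bar h|^2$ and $Y_2=x\cdot x'-|\bar x|^2$. On $\mathcal E\times\mathcal E$, the two factors in (3) are $Y_1+O(Nr^2)$ and $Y_2+O(Nr^2)$. We use $\sigma^2\le1/N$ together with the inequalities

$$st\le\tfrac{\sqrt\rho}2(s^2/\rho+t^2),\qquad(s+t)^2\le(1+\eta)s^2+(1+1/\eta)t^2.$$

Since $(1+\eta)^2\sqrt\rho\le1-\delta/4$, they give

$$(1+\eta)\Sigma\le\frac{1-\delta/4}2\Big(\frac{Y_1^2}{\rho N}+\frac{Y_2^2}N\Big)+O(Nr^4/\delta).$$

Under $\mu\otimes\mu$, the variables $Y_1/\sqrt{\rho N}$ and $Y_2/\sqrt N$ are independent. By Hoeffding's lemma, each satisfies $\mathbb Ee^{sY}\le e^{s^2/2}$. Averaging over a Gaussian $s$ gives $\mathbb Ee^{\alpha Y^2/2}\le(1-\alpha)^{-1/2}$ for $0\le\alpha<1$.

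As $\nu\otimes\nu\le4\,\mu\otimes\mu$, we obtain $\Delta\le\ln(16/\delta)+O(Nr^4/\delta)$. By Lemma 8, the last term of (6) has expectation at least $-O(Nr^4/\delta^2)=-O(Nk^{-12})$.

Finally, $\ln\sum_xf(x)$ is a $\sqrt N$-Lipschitz function of $G$. It is therefore likely to be at least $N[F_0+\frac12k^{-11}-O(k^{-12})]$. Comparing with (4) proves the lemma. □

### 3.5. The probes choose the direction

We study the free energy near a fixed point $u$ with $0<|u|\le1$. Given triples $(g_i,t_i,o_i)$ for $i\le R$, define

$$\zeta_i(x)=2\sigma g_i\cdot P_Vx+2\beta_0|u|t_i,$$

$$F=\ln\sum_xf(x)\,e^{-N|u(x)-u|}\prod_{i:\,o_i=1}\big(1+e^{\zeta_i(x)-20}\big).\tag{7}$$

Let $F_H(u)$ be the value of $F$ for the actual probes of $H$, with $t_i=y_i\cdot u/|u|$. In that case

$$2\sigma g_i\cdot x-\zeta_i(x)=2\beta_0\,y_i\cdot(u(x)-u).$$

The function $\ln(1+e^s)$ is 1-Lipschitz, and likely $2\sum_i|y_i|\le N$. On that event, for all $u$ and $H$,

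$$e^{-2}\sum_{x:\,|u(x)-u|\le1/N}w_H(x)\ \le\ e^{F_H(u)}\ \le\ \sum_xw_H(x).\tag{8}$$

For $|\tau|\le k^{-3}$, define *ideal probes* as follows. The triples are independent of each other and of $(W,V,G)$. In each triple, $g_i$ is standard Gaussian and independent of $(t_i,o_i)$. We take $t_i\sim\mathcal N(0,1)$, and we let $\Pr[o_i=1\mid t_i]$ be $\frac12+\tau\mathrm{He}_3(t_i)$, clipped to $[0,1]$.

Let $\Phi(u,\tau)$ be the expectation of (7) over ideal probes. It is a function of $(W,V,G)$.

**Lemma 10** *Fix $H$, $\tau$, and points $u,u'$ with $\frac12k^{-12}\le|u|=|u'|\le1$.*

*(a) It is likely that $|F_H(u)-\Phi(u,k^{-3}T_H(u/|u|))|\le N^{3/4}$.*

*(b) The function $\Phi(u,\cdot)$ has slope $\Omega(Nk^{-60})$ throughout $[-k^{-3},k^{-3}]$.*

*(c) It is likely that $|\Phi(u,\tau)-\Phi(u',\tau)|\le N^{3/4}$.*

**Proof:** For (a) and (b), fix $W,V,G$. Switching on ideal probe $i$ raises $F$ by $\ln(1+q_i)$, where $q_i=\langle e^{\zeta_i(x)-20}\rangle$. The average is over the distribution on $x$ that (7) defines without probe $i$. Each $\zeta_i(x)$ is a centered Gaussian of variance at most 8. So, conditionally on the other probes,

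$$e^{-20}\le\mathbb Eq_i\le e^{-16},\qquad\mathbb Eq_i^2\le e^{-24}.\tag{9}$$

(a) For an actual probe, $P_Vg_i$ is independent of $(t_i,o_i)$. Put $Y=\frac12+k^{-3}T_H(y_i)$. Lemma 5 gives

$$\mathbb E[Y\mid t_i]=\tfrac12+k^{-3}T_H(u/|u|)\,\mathrm{He}_3(t_i).$$

The total variation distance between the actual and ideal laws of $(P_Vg_i,t_i,o_i)$ is thus at most $\mathbb E|Y-\mathrm{clip}(Y)|$. This is $e^{-\Omega(k^2)}$, because clipping requires $|y_i|^3>k^3/2$. We may therefore assume that the probes are ideal.

Reveal them one at a time. The $i$th increment $d_i$ of the Doob martingale of $F$ is a difference of two conditional expectations of the nonnegative variable $o_i\ln(1+q_i)$. By (9) and Jensen's inequality, $\mathbb E[e^{|d_i|}\mid\text{past}]\le4$. Bernstein's inequality for martingales bounds the probability of a deviation $N^{3/4}$ by $e^{-\Omega(\sqrt N)}$.

(b) Differentiating the product law of the probes gives

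$$\partial_\tau\Phi=R\;\mathbb E\big[\mathbf 1\{|\tau\mathrm{He}_3(t_1)|<\tfrac12\}\,\mathrm{He}_3(t_1)\ln(1+q_1)\big].$$

Dropping the indicator changes the expectation by $e^{-\Omega(k^2)}$, by Cauchy–Schwarz and (9). The quantity $q_1$ depends on $t_1$ only through the factor $e^{2\beta_0|u|t_1}$. Three Gaussian integrations by parts give

$$\mathbb E[\mathrm{He}_3(t_1)\ln(1+q_1)]=(2\beta_0|u|)^3\,\mathbb E\frac{q_1(1-q_1)}{(1+q_1)^3}\ge(2\beta_0|u|)^3\,\mathbb E[q_1-4q_1^2].$$

By (9) this is $\Omega(|u|^3)$. The claim follows because $R|u|^3=\Omega(Nk^{-60})$.

(c) Condition on the row lengths of $W$, which we may assume are at most $k$. This fixes the set of core nodes. The triple $(W,V,G)$ now has a product law on spheres of radius at most $k$ and Gaussian coordinates. An $L$-Lipschitz function of the triple deviates from its mean by $s$ with probability at most $2e^{-\Omega(s^2/(Lk)^2)}$.

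Let $\mathcal R$ be the set of such triples for which $\|G\|\le3\sqrt N$ and the singular values of $W/\sqrt N$ and $V/\sqrt N$ lie in $[1/2,2]$. Take two triples in $\mathcal R$ at Euclidean distance $d$. Their matrices $\hat W,\hat V,P_W,P_V$ and $\sigma\tilde G$ differ by $O(d/\sqrt N)$ in norm. Hence $\ln f(x)$ and $N|u(x)-u|$ differ by $O(d\sqrt N)$, uniformly in $x$.

Use the same ideal probes for both triples. The total change in the $\zeta_i(x)$ is at most $O(d\sqrt{R/N})$ times the norm of the matrix with rows $g_i$, again uniformly in $x$. That norm has expectation $O(\sqrt N)$. So $\Phi(u,\tau)$ is $L$-Lipschitz on $\mathcal R$, with $L=O(\sqrt N)$.

Extend it to all triples $p$ with the given row lengths by

$$\bar\Phi_u(p)=\inf_{p'\in\mathcal R}\big\{\Phi(u,\tau)(p')+L|p-p'|\big\}.$$

For an orthogonal $k\times k$ matrix $O$, the map $(W,V,G)\mapsto(WO,VO,G)$ preserves distances, the conditional law, and $\mathcal R$. It leaves $f$ and $P_V$ unchanged, and it replaces $u(x)$ by $O^Tu(x)$. Thus $\bar\Phi_u$ and $\bar\Phi_{u'}$ have the same conditional mean. Each is likely to be within $N^{3/4}/2$ of that mean, and $\mathcal R$ is likely. □

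**Proof of (2):** Fix a $(1/N)$-net of the unit ball of $\mathbb R^k$ with at most $(3N)^k$ points. For each $H'$, fix a unit vector $v_{H'}$ that maximizes $T_{H'}$.

Apply Lemma 10 to all graphs, to all net points $u$ with $|u|\ge\frac12k^{-12}$, and to the points $u'=|u|v_{H'}$ with $\tau=k^{-3}\lambda_{\mathrm{cl}(H')}$. This involves $e^{O(k\log k)}$ events, so it is likely that all of them hold.

Fix $H$ and $H'$, and split the strings on the left of (1) into two classes.

First consider the strings with $|u(x)|\le k^{-12}$. For every graph and every $x$,

$$0\le\ln\frac{w_H(x)}{f(x)}\le R+2\sigma\sum_i|g_i\cdot x|\le R+6\sqrt{RN}=O(Nk^{-12}).$$

By Lemma 9, these strings contribute at most $e^{-Nk^{-11}/4}\sum_xw_{H'}(x)$.

Now suppose that $|u(x)|>k^{-12}$ and $|K_H(x)|<\mathrm{cl}(H')$. Lemma 6 gives

$$T_H\big(u(x)/|u(x)|\big)\le\lambda_{\mathrm{cl}(H')}-1/(27k).$$

Let $u$ be a net point within $1/N$ of $u(x)$. The two directions differ by $O(k^{12}/N)$, and $T_H$ is $O(k)$-Lipschitz on the unit ball. So $T_H(u/|u|)\le\lambda_{\mathrm{cl}(H')}-k^{-2}$. With $u'$ and $\tau$ as above, Lemma 10 gives

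$$\begin{aligned}
F_H(u)&\le\Phi\big(u,k^{-3}T_H(u/|u|)\big)+N^{3/4}\\
&\le\Phi(u,\tau)-\Omega(Nk^{-65})+N^{3/4}\\
&\le\Phi(u',\tau)-\Omega(Nk^{-65})+2N^{3/4}\\
&\le F_{H'}(u')-\Omega(Nk^{-65})+3N^{3/4}.
\end{aligned}$$

By (8), the strings assigned to $u$ contribute at most $e^{-\Omega(Nk^{-65})}\sum_xw_{H'}(x)$. Summing over the net proves (2), and with it Proposition 3. □

### 3.6. Proof of Theorem 1

Suppose that such an algorithm exists. By taking medians, make its error probability exponentially small. Choose $D$ large, with $D\ge101/\varepsilon$, and put $\Gamma=\beta nk^{-100}$. The biases of Proposition 3 are then at most $\beta n^\varepsilon$, and the error in $\ln Z$ is at most $\Gamma/3$.

Run the procedure of Proposition 3. With probability at least $n^{-C}/2$, the algorithm works for $A$ and the family has gap $\Gamma$. Assume that both hold.

Let $L(H)$ be the estimate of $\ln Z_{(A,a_H,b_H)}-c_H$. If $\mathrm{cl}(H)<\mathrm{cl}(H')$, then every string appears on the left of (1), and so $L(H)<L(H')$.

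Given a graph $H$ with at least one edge, repeatedly delete the edge $e$ that maximizes $L(H-e)$. Stop when the remaining edges are exactly those of one clique. Before that point some deletion preserves the clique number, so the chosen deletion does too. The process therefore ends at a maximum clique of the input.

For every $A$ the process ends at some clique of the input. Repeat it with $\lceil n^{C+1}\rceil$ independent matrices and keep the largest clique found. This puts CLIQUE in RP. □

## 4. Approximate Evaluation is Hard for Random Weights

**Theorem 11** *If RP ≠ NP, then no randomized polynomial-time algorithm approximates $\mathrm{RBM}_\theta(x)$ to within a factor $\exp(\beta n^{1-\varepsilon})$ for random weights. This holds even if the algorithm may choose $x$.*

**Proof:** We use the reduction of Long and Servedio. The quantity

$$\ln f_\theta(x)=b^Tx+\sum_i\ln\big(2\cosh(a_i+(Ax)_i)\big)$$

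can be computed to within 1 in polynomial time. Since $\ln Z_\theta=\ln f_\theta(x)-\ln\mathrm{RBM}_\theta(x)$, the algorithm gives $\ln Z_\theta$ to within $\beta n^{1-\varepsilon}+1$. This contradicts Theorem 1 with $\min(\varepsilon,1)/2$ in place of $\varepsilon$. □

## 5. Approximate Simulation is Hard for Random Weights

Long and Servedio derive hardness of simulation by estimating conditional probabilities, which requires a fairly accurate sampler. In our construction a single typical sample reveals a maximum clique, so a very poor sampler is enough.

**Theorem 12** *If RP ≠ NP, then no randomized polynomial-time algorithm samples from a distribution within total variation distance $1-n^{-C}$ of $\mathrm{RBM}_\theta$ for random weights. In particular, no polynomial-time algorithm constructs a circuit that does so.*

**Proof:** Given $H$, choose $D$ and $\Gamma$ as in Section 3.6, and construct $\theta=(A,a_H,b_H)$. With probability at least $n^{-C}/2$, the sampler works for $A$ and the family has gap $\Gamma$.

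In that case, (1) with $H'=H$ shows that the strings decoding to a maximum clique have probability at least $1-e^{-\Gamma}$ under $\mathrm{RBM}_\theta$. The sampler outputs such a string with probability at least $n^{-C}-e^{-\Gamma}$. Repeating the whole experiment $\lceil n^{2C+1}\rceil$ times finds a maximum clique with probability $1-o(1)$. Hence RP = NP. □

## 6. Discussion

These results show that typicality of the weights cannot, by itself, make inference in RBMs tractable once $\beta\ge1$. Theorem 12 implies the simulation theorem of Long and Servedio under the same assumption. Theorem 11 differs from their evaluation theorem in two hypotheses: it assumes RP ≠ NP where they assume P ≠ NP, and it uses nonzero biases.

The biases cannot be dropped from our statements. With zero biases, apply Lemma 8 to the uniform measure, with $\beta^2=1-n^{-1/2}$ and $\eta=n^{-1/2}/2$. Together with concentration and the $O(n)$-Lipschitz dependence on $\beta$, this shows that at $\beta=1$ we have $\ln Z=n(2\ln2+\frac12)\pm O(\sqrt n\log n)$ with high probability.

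Two questions remain open here. Our biases depend on the weights, and we do not prove hardness for $\beta>1$ when the biases are fixed in advance. We also do not determine where in the interval $[1/4,1]$ the problem with worst-case biases becomes hard.

## A. Proof of Lemma 7

Let $s_1\ge\dots\ge s_N$ be the singular values of an $N\times N$ standard Gaussian matrix. Bai (1993) proved that the expected empirical distribution function of the numbers $s_i^2/N$ is uniformly within $O(N^{-c})$ of the Marchenko–Pastur distribution function, for an absolute constant $c>0$. Equivalently, the same holds for the numbers $s_i/\sqrt N$ and the quarter-circle law on $[0,2]$.

Let $q(\alpha)$ be the point above which the quarter-circle law has mass $\alpha$. Then $q(0)=2$, and $q$ is Hölder continuous with exponent $2/3$.

Each $s_i$ is a 1-Lipschitz function of the matrix. So all of them are within $N^{1/4}$ of their means, except with probability $e^{-\Omega(\sqrt N)}$. The expected number of singular values above $\mathbb Es_i+N^{1/4}$ is therefore at most $i$. Likewise, the expected number above $\mathbb Es_i-N^{1/4}$ is at least $i-1$. Combining these facts with Bai's estimate shows that, for an absolute constant $c_1>0$, it is likely that

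$$\max_i\big|s_i/\sqrt N-q(i/N)\big|\le N^{-c_1}.\tag{10}$$

Complete $\hat W$ and $\hat V$, independently and uniformly at random, to orthogonal matrices $O_1$ and $O_2$. These are independent and Haar distributed. Draw $s$ independently as above, and put

$$G^*=O_1\,\mathrm{diag}(s)\,O_2^T.$$

By orthogonal invariance, $G^*$ is a standard Gaussian matrix. All of these steps take polynomial time.

Let $s'$ be the singular values of an independent $(N-k)\times(N-k)$ standard Gaussian matrix. Given $W$ and $V$, the matrix $O_1\,\mathrm{diag}(0,\dots,0,s')\,O_2^T$ has the law of $P_WGP_V$. We may therefore define $G$, independent of $(W,V)$, so that the two are equal. Then

$$\tilde G=O_1\,\mathrm{diag}(2\sqrt N,\dots,2\sqrt N,s')\,O_2^T.$$

Apply (10) to both $s$ and $s'$, and use the Hölder continuity of $q$. It is then likely that

$$\|G^*-\tilde G\|=O\big(\sqrt N\,(N^{-c_1}+(k/N)^{2/3})\big).$$

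Since $k\le\sqrt N$, this is at most $N^{1/2-c_0}$ for an absolute constant $c_0>0$. □
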